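# Coordinate-Descent Stepsizes in Randomized Block Gradient Tracking: A Sharp Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-coordinate descent outperforms gradient descent because its stepsize is limited by the block Lipschitz constant $L_0$ instead of the global constant $L$. We ask whether the distributed randomized block stochastic gradient tracking method (DRBSGT), whose agents draw their blocks independently, inherits these long steps. We determine its worst-case mean-square stability threshold up to absolute constants. For quadratic objectives with $b$ blocks and a positive semidefinite weight matrix with spectral gap $\delta$, the threshold is of the order
$$1\Big/\min\Big\{L,\ L_0+\big(LL_0^2/(b\delta)\big)^{1/3}\Big\}.$$
The cube-root term is caused by the tracker and disappears without it. For general smooth strongly convex objectives the threshold is of the order $1/L$, even with exact averaging. In the long-step range, time averages have optimality and consensus errors $O(1/k)$ and $O(1/k^2)$. With exact gradients and a gradient memory, the method matches single-machine coordinate descent on well-connected networks, up to a logarithm.

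## I. Introduction

We study $m$ agents that cooperate over a network to solve
$$\min_{x\in\mathbb R^n}\ \sum\nolimits_{i=1}^m f_i(x),\qquad f_i(x)\triangleq\mathbb E[f_i(x,\xi_i)].\tag{1}$$
The coordinates of $x$ are split into $b$ blocks, and $P_\ell$ is the orthogonal projector onto block $\ell$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\|P_\ell(\nabla f_i(x+P_\ell y)-\nabla f_i(x))\|\le L_0\|P_\ell y\|$ for all $x,y,\ell$.

Without loss of generality, $L_0\le L\le bL_0$ [3].

**Assumption 2.** For every $x$, the sample $\nabla f_i(x,\xi_i)$ has mean $\nabla f_i(x)$, and $\mathbb E\|\nabla f_i(x,\xi_i)-\nabla f_i(x)\|^2\le\nu^2$.

On one machine, randomized block descent uses the stepsize $1/L_0$ and needs $\tilde O(bL_0/\mu)$ block gradients [3]. Gradient descent needs $\tilde O(bL/\mu)$, so the whole saving comes from the longer step. In the DRBSGT method of Yousefian, Yevale and Kaushik [1], different agents differentiate different functions along different blocks. The resulting direction is not a block of the gradient of (1), and the usual descent argument fails. This raises our question: *how long can the steps of DRBSGT be?*

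**Existing methods and research gap.** DRBSGT extends the stochastic gradient tracking method of [2]; another blockwise tracker appears in [4]. For $b\ge2$, the analysis in [1] requires stepsizes $O(\mu/L^2)$. Its synthetic experiment, however, starts from the stepsize $10^{-3}$ on data for which $L\approx10^4$ and $L_0\approx10^2$.

With full gradients, network-independent stepsizes of the order $1/L$ are known [5], [6]. Recent work gives exact worst-case rates [7] and sharp spectral dependence under noise [8]. The influence of the topology on the stable stepsizes of decentralized SGD is studied in [9].

For independent blocks and a central server, the best bounds we know are those of ISEGA [10] and ADIANA [11]. Both depend on $L$ and do not benefit from a small $L_0$. Bounds involving the diagonal or the trace of the Hessians have been obtained by transforming the full local gradient before sparsifying it [12], or by using common randomness [13]. Neither device is available to DRBSGT.

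*Table 1. Methods with independently drawn blocks. Stepsizes are scaled as in Algorithm 1, $\kappa=L/\mu$, and $\hat L$ is defined in (2).*

| Method | Communication | Objectives | Order of stepsize | Iterations for linear convergence |
|---|---|---|---|---|
| DRBSGT [1] | network | general | $\mu/L^2$, decreasing | sublinear rate only |
| ISEGA [10] | server | general | $\min\{m,b\}/L$ | $\tilde O(b+(1+b/m)\kappa)$ |
| ADIANA [11] | server | general | – | $\tilde O(b+(1+b/\sqrt m)\sqrt\kappa)$ |
| DRBSGT, **this work** | network | general | $1/L$, tight | – |
| DRBSGT, **this work** | network | quadratic | $1/\min\{L,\hat L\}$, tight | $\tilde O(b\hat L/\mu+\sqrt\kappa/\delta)$, with memory |

**Main contributions.** We call the method *stable* if $\sup_k\mathbb E\|\mathbf x_k\|^2<\infty$ for every initial point. Fix $b,L,L_0$ and a lower bound $\delta$ on the spectral gap. Let $\gamma_{\rm gen}$ be the supremum of all $\bar\gamma$ such that every constant stepsize $\gamma<\bar\gamma$ is stable on every instance with these parameters, for arbitrary $m,n,\mu,\nu$. Define $\gamma_{\rm quad}$ in the same way for quadratic instances.

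(i) We prove that, up to absolute constants,
$$\boxed{\ \gamma_{\rm quad}\asymp\frac1{\min\{L,\hat L\}},\qquad \hat L\triangleq L_0+\Big(\frac{LL_0^2}{b\delta}\Big)^{1/3},\qquad \gamma_{\rm gen}\asymp\frac1L.\ }\tag{2}$$
No similarity between the local Hessians is assumed. For $L=bL_0$, this reads $\gamma_{\rm quad}\asymp\max\{\delta^{1/3},1/b\}/L_0$. When $L/(bL_0\delta)\to0$, we also obtain the exact constant: $\gamma_{\rm quad}L_0\to2$.

(ii) Theorem 1 gives rates for quadratics in the long-step range. For example, let $m$, $1/\delta$ and $L_0/\mu$ be bounded and $L\asymp bL_0$. Our iteration bound is then $\tilde O(b)$, against $\tilde O(b^2)$ for ISEGA and $\tilde O(b^{3/2})$ for the accelerated ADIANA. The lower bound in [11] is not contradicted, because it does not restrict $L_0$.

(iii) We show that tracking is responsible for the cube root. Without the tracker, every $\gamma<1/L_0$ is stable on quadratics, whatever the gap (Remark 2).

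**Outline.** Section II recalls the algorithm. Section III proves stability and the rates. Section IV constructs the divergent instances that complete the proof of (2). Section V concludes.

**Notation.** Bold letters denote vectors of $\mathbb R^{mn}$ obtained by stacking the agents' vectors. We write $x^*$ for the solution of (1), $\mathbf x^*\triangleq(x^*,\dots,x^*)$, $\tilde{\mathbf x}_k\triangleq\mathbf x_k-\mathbf x^*$, $\nabla\mathbf f(\mathbf x)\triangleq(\nabla f_i(x_i))_i$ and $\mathbf g^*\triangleq\nabla\mathbf f(\mathbf x^*)$. An $m\times m$ matrix acts on $\mathbb R^{mn}$ through its Kronecker product with $I_n$. We set $\Pi\triangleq\frac1m\mathbf 1\mathbf 1^T$, so that $\Pi\mathbf g^*=0$. Norms are Euclidean or spectral, $w^{\mathsf H}$ is the conjugate transpose, and
$$a\triangleq\gamma L/b,\qquad \alpha\triangleq\gamma\mu/b,\qquad\kappa\triangleq L/\mu .$$

## II. Algorithm Outline

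**Algorithm 1 (DRBSGT [1] with a constant stepsize $\gamma>0$).** At iteration $k$, agent $i$ draws $\ell_{i,k}$ and $\xi_{i,k}$ and evaluates $g_{i,k}\triangleq P_{\ell_{i,k}}\nabla f_i(x_{i,k},\xi_{i,k})$. Starting from a deterministic $\mathbf x_0$ and $\mathbf y_0=\mathbf g_0$, the agents compute
$$\mathbf x_{k+1}=W(\mathbf x_k-\gamma\mathbf y_k),\qquad \mathbf y_{k+1}=W\mathbf y_k+\mathbf g_{k+1}-\mathbf g_k .$$

**Assumption 3.** All the variables $\ell_{i,k}$ and $\xi_{i,k}$ are mutually independent, and $\ell_{i,k}$ is uniform on $\{1,\dots,b\}$.

**Assumption 4.** $W$ is symmetric, doubly stochastic and positive semidefinite, and $\|W-\Pi\|\le1-\delta$ for some $\delta\in(0,1]$.

Symmetry and semidefiniteness are not assumed in [1]. They hold, for instance, for lazy Metropolis weights on any connected undirected graph.

Put $\mathbf u_k\triangleq\gamma(\mathbf g_k-\mathbf g^*/b)$ and $\mathbf d_k\triangleq\gamma\mathbf y_k-\mathbf u_k$. Then $\mathbf d_0=\gamma\mathbf g^*/b$ and
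$$\tilde{\mathbf x}_{k+1}=W(\tilde{\mathbf x}_k-\mathbf d_k-\mathbf u_k),\qquad \mathbf d_{k+1}=W\mathbf d_k-(I-W)\mathbf u_k .\tag{3}$$
In particular, $\Pi\mathbf d_k=0$ for all $k$. Let $\mathscr F_k$ be generated by the samples drawn before iteration $k$, and let $\mathbf e_k\triangleq\mathbf u_k-\mathbb E[\mathbf u_k\mid\mathscr F_k]$. Let $\mathcal V$ be the set of unit vectors of $\mathbb R^{mn}$ that are supported on one block of one agent.

**Lemma 1.** We have $\mathbb E[\mathbf u_k\mid\mathscr F_k]=\frac\gamma b(\nabla\mathbf f(\mathbf x_k)-\mathbf g^*)$ and
$$\mathbb E[\mathbf e_k\mathbf e_k^T]\preceq\tfrac{\gamma^2}{b}s_kI,\qquad s_k\triangleq\sup_{v\in\mathcal V}\mathbb E\big(v^T\nabla\mathbf f(\mathbf x_k,\boldsymbol\xi_k)\big)^2 .$$

*Proof.* The first relation follows from $\mathbb E P_{\ell_{i,k}}=I/b$. Given $\mathscr F_k$, the vectors $e_{i,k}$ are centered and independent across agents. With $\tilde\nabla=\nabla f_i(x_{i,k},\xi_{i,k})$,
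$$\mathbb E[e_{i,k}e_{i,k}^T]\preceq\gamma^2\,\mathbb E[g_{i,k}g_{i,k}^T]=\tfrac{\gamma^2}b\sum\nolimits_\ell P_\ell\,\mathbb E[\tilde\nabla\tilde\nabla^T]P_\ell\preceq\tfrac{\gamma^2}bs_kI.\qquad\blacksquare$$

The network enters the analysis through the transfer function $K_\lambda(z)\triangleq\lambda(z-1)/(z-\lambda)^2$, where $\lambda$ is an eigenvalue of $W$. We abbreviate
$$\Lambda\triangleq1-\lambda,\quad D\triangleq|z-\lambda|^2,\quad\tau\triangleq\operatorname{Im}z,\quad \varphi_\lambda\triangleq\frac{4\lambda\Lambda\tau^2}{D^2},\quad\psi_\lambda\triangleq\frac{\lambda\Lambda^2}{D^2}.$$

**Lemma 2.** Let $\lambda\in[0,1]$ and $z\ne\lambda$.

(a) $1+2\operatorname{Re}K_\lambda=(|z|^2-1+\Lambda^2)/D+\varphi_\lambda$.

(b) If $\tau\neq0$, then $|K_\lambda|^2\le-\operatorname{Im}K_\lambda/\tau+\psi_\lambda$.

*Proof.* With $y=z-\lambda$ we have $K_\lambda=\lambda/y-\lambda\Lambda/y^2$. Part (a) follows from $1+2\lambda\operatorname{Re}(1/y)=(|z|^2-\lambda^2)/D$ and $\operatorname{Re}(y^{-2})=(D-2\tau^2)/D^2$. For (b), we compute
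$$-\operatorname{Im}K_\lambda/\tau=\lambda(D-2\Lambda\operatorname{Re}y)/D^2=\lambda|z-1|^2/D^2-\psi_\lambda,$$
whereas $|K_\lambda|^2=\lambda^2|z-1|^2/D^2$. $\blacksquare$

## III. Convergence and Rate Analysis

Assumptions 1–4 hold throughout. We first treat short steps, using a storage function in the spirit of [18]. The result is the block analogue of the stepsize range in [5], [6].

**Proposition 1 (Short steps).** Algorithm 1 is stable for every $\gamma<2/L$.

*Proof.* Let $\mathbf q_k=\mathbf d_k-(I-W)\tilde{\mathbf x}_k$. Write $x,q,u$ for the components of $\tilde{\mathbf x}_k,\mathbf q_k,\mathbf u_k$ in the $\lambda$-eigenspace of $W$, and $x^+,q^+$ for the components at time $k+1$. Substitution in (3) gives
$$-u=(x^+-x)+\Lambda(x^++x)+q^+,\qquad\lambda(q^+-q)=\Lambda^2x^+ .$$
Define $V=(1+\Lambda)\|x\|^2+\lambda\Lambda^{-2}\|q\|^2$. For $\lambda=1$ we have $q=q^+=0$, and we omit the second term. Taking the inner product of the first identity with $2x^+$ and using the second, we get
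$$-2u^Tx^+\ge V^+-V+\|x^+-x\|^2+\Lambda\|x^++x\|^2 .$$
Equivalently,
$$V^++\|u+x^+-x\|^2+\Lambda\|x^++x\|^2\le V-2u^Tx+\|u\|^2 .$$
By the first identity, the last two terms on the left add up to at least $\frac12\|q^+\|^2$. Let $V_k$ be the sum of $V$ over the eigenspaces. Then
$$V_{k+1}+\tfrac12\|\mathbf q_{k+1}\|^2\le V_k-2\mathbf u_k^T\tilde{\mathbf x}_k+\|\mathbf u_k\|^2 .$$

Let $\Delta_k=\nabla\mathbf f(\mathbf x_k)-\mathbf g^*$, and choose $t>1$ with $t\gamma L<2$. The vector $\mathbf u_k$ differs from $\gamma\operatorname{diag}(P_{\ell_{i,k}})\Delta_k$ by a term whose conditional second moment is bounded by a constant. Young's inequality and cocoercivity therefore give
$$\mathbb E[\|\mathbf u_k\|^2\mid\mathscr F_k]\le\tfrac{t\gamma^2}b\|\Delta_k\|^2+C\le\tfrac{t\gamma^2L}b\Delta_k^T\tilde{\mathbf x}_k+C .$$
By Lemma 1 and strong convexity, $U_k=V_k+\frac12\|\mathbf q_k\|^2$ satisfies
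$$\mathbb E[U_{k+1}\mid\mathscr F_k]\le U_k-\alpha(2-t\gamma L)\|\tilde{\mathbf x}_k\|^2-\tfrac12\|\mathbf q_k\|^2+C\le(1-c)U_k+C$$
for some $c\in(0,1)$. Since $U_k\ge\|\tilde{\mathbf x}_k\|^2$, stability follows. $\blacksquare$

For the rest of this section, $f_i$ is quadratic with Hessian $H_i$. Let
$$H=\operatorname{diag}(H_1,\dots,H_m),\qquad A=\tfrac\gamma bH,\qquad B=A^{1/2}.$$
Then $\alpha I\preceq A\preceq aI$ and $\mathbf u_k=A\tilde{\mathbf x}_k+\mathbf e_k$. Thus (3) takes the form
$$(\tilde{\mathbf x}_{k+1},\mathbf d_{k+1})=\mathcal M(\tilde{\mathbf x}_k,\mathbf d_k)-\mathcal N\mathbf e_k,\qquad\mathcal Ne\triangleq(We,(I-W)e),\tag{4}$$
for a linear map $\mathcal M$ on $\mathbb R^{mn}\times\ker\Pi$. Let $G_ke$ be the first component of $\mathcal M^{k-1}\mathcal Ne$. We have
$$\tilde{\mathbf x}_k=\mathbb E\tilde{\mathbf x}_k-\sum\nolimits_{j<k}G_{k-j}\mathbf e_j,\tag{5}$$
and the terms of the sum are uncorrelated. Define
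$$G(z)=\sum\nolimits_{k\ge1}G_kz^{-k},\qquad S(z)=I-BG(z)B,\qquad K(z)=(z-1)W(z-W)^{-2}.$$

In Lemma 3 and Proposition 2 we assume
$$a\le\tfrac12,\qquad0<\varepsilon\le\tfrac1{20},\qquad\varrho^2\triangleq1-\varepsilon\min\{\alpha,\delta^2/a\}.\tag{6}$$
Since $\min\{\alpha,\delta^2/a\}\le\min\{\delta,\frac12\}$, we have $\varrho\ge1-\varepsilon\min\{\delta,\frac12\}$. Consequently,
$$1/\varrho\le1+\varepsilon,\qquad |z-\lambda|\ge0.95\,\Lambda\quad\text{for }|z|\ge\varrho\text{ and all eigenvalues }\lambda<1.\tag{7}$$
We write $p_\lambda$ for the component of a vector $p$ in the $\lambda$-eigenspace of $W$.

**Lemma 3.**

(a) The spectral radius of $\mathcal M$ is less than $\varrho$, each $G_k$ is symmetric, and $(I-\Pi)G(1)=0$. For $|z|\ge\varrho$ with $z\ne1$,
$$G=(I+KA)^{-1}K,\qquad S=(I+BKB)^{-1},\qquad GB=KBS.$$

(b) For such $z$ and a unit vector $v$, the vectors $w=S(z)v$ and $p=Bw$ satisfy
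$$\|w\|\le1+a+5\varepsilon\le2,\qquad\operatorname{Re}w^{\mathsf H}v\ge-\varepsilon,\qquad\sum\nolimits_\lambda\varphi_\lambda\|p_\lambda\|^2\le1 .$$

(c) $\|\mathbb E\tilde{\mathbf x}_k\|\le R\varrho^k$, where $R\triangleq2\sqrt\kappa\,(1-\varrho)^{-2}(\|\tilde{\mathbf x}_0\|+\|\mathbf d_0\|)$.

*Proof.* Fix $|z|\ge\varrho$ with $z\ne1$. For any $w\in\mathbb C^{mn}$, put $p=Bw$ and $v=w+BKp$. By Lemma 2(a),
$$\operatorname{Re}w^{\mathsf H}v\ge\|w\|^2-\tfrac12\|p\|^2+\tfrac12\sum\nolimits_\lambda\varphi_\lambda\|p_\lambda\|^2-\tfrac{1-\varrho^2}2\sum\nolimits_\lambda\frac{\|p_\lambda\|^2}{|z-\lambda|^2}.$$
In the last sum, the term $\lambda=1$ equals $\|\Pi Kp\|^2\le\|v-w\|^2/\alpha$. By (7), the other terms add up to at most $2a\|w\|^2/\delta^2$. Using (6) and $\|v-w\|^2\le2\|v\|^2+2\|w\|^2$, we obtain
$$c\|w\|^2+\tfrac12\sum\nolimits_\lambda\varphi_\lambda\|p_\lambda\|^2\le\operatorname{Re}w^{\mathsf H}v+\varepsilon\|v\|^2,\qquad c\triangleq1-\tfrac a2-2\varepsilon\ge0.65 .\tag{8}$$
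In particular, $I+BKB$ is invertible, and so is the similar matrix $I+KA$.

(a) With $u=Ax-e$, the equation $(z-\mathcal M)(x,d)=\mathcal Ne$ reads
$$(z-W)x=-W(d+u),\qquad(z-W)d=-(I-W)u .$$
For $|z|\ge\varrho$ and $z\ne1$, eliminating $d$ gives $x=K(e-Ax)$. Taking $e=0$ shows that $z$ is not an eigenvalue of $\mathcal M$.

For $z=1$, the second equation puts $d+u$ in the range of $\Pi$. The first then says $(I-W)x=-(d+u)$. Its two sides are orthogonal, so both vanish and $x=\Pi x$. If $e=0$, then $x^TAx=-x^Td=0$, and hence $x=d=0$.

This proves the statements about the spectral radius, $G(1)$ and $G(z)$. The formulas for $S$ and $GB$ follow by taking $e=Bv$ and $w=v-Bx$. Finally, $S(z)^T=S(z)$, so each $G_k$ is symmetric.

(b) Inequality (8) gives $\operatorname{Re}w^{\mathsf H}v\ge-\varepsilon$ and $c\|w\|^2\le\|w\|+\varepsilon$. Hence $\|w\|\le1/c+\varepsilon\le1+a+5\varepsilon$. It also gives $\frac12\sum_\lambda\varphi_\lambda\|p_\lambda\|^2\le\frac1{4c}+\varepsilon\le\frac12$.

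(c) Let $X(z)=\sum_{k\ge0}\mathbb E\tilde{\mathbf x}_kz^{-k}$. The same elimination gives $X=F-KAX$, where
$$F=z(z-W)^{-1}\tilde{\mathbf x}_0-zW(z-W)^{-2}\mathbf d_0 .$$
Thus $X=B^{-1}SBF$. On $|z|=\varrho$ we have $\|(z-W)^{-1}\|\le(1-\varrho)^{-1}$, so $\|X\|\le R$. Cauchy's estimate completes the proof. $\blacksquare$

The next bound is the core of the analysis. The largest part of the frequency integral can be evaluated exactly. This step is a discrete form of the sum rule behind the fluctuation–dissipation theorem [17].

**Proposition 2 (Response bound).** For all $v\in\mathbb R^{mn}$,
$$\sum\nolimits_{k\ge1}\varrho^{-2k}\|G_kBv\|^2\le\Theta\|v\|^2,\qquad\Theta\triangleq\tfrac12+7\sqrt{a/\delta}+4\varepsilon .$$

*Proof.* Let $\|v\|=1$, and let $\langle\cdot\rangle$ denote the mean over the circle $z=\varrho e^{\mathrm i\vartheta}$. By Parseval's identity, the left side equals $\langle\|GBv\|^2\rangle$.

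Take $w$ and $p$ as in Lemma 3(b), and put $\chi(z)=v^TS(z)v$. Then $GBv=Kp$ and $\overline{\chi(z)}=\|w\|^2+\sum_\lambda K_\lambda\|p_\lambda\|^2$. For $\tau\ne0$, Lemma 2(b) yields
$$\|GBv\|^2\le\frac{\operatorname{Im}\chi}{\tau}+\Psi,\qquad\Psi\triangleq\sum\nolimits_{\lambda<1}\psi_\lambda\|p_\lambda\|^2 .$$

**Claim 1:** $\langle\operatorname{Im}\chi/\tau\rangle\le\frac{1+a}2+4\varepsilon$.

By Lemma 3(a), $\chi(z)=\sum_{k\ge0}\chi_kz^{-k}$ with real coefficients, and $\chi_k\varrho^{-k}$ decays geometrically. The mean of $\sin k\vartheta/\sin\vartheta$ is $1$ for odd $k$ and $0$ for even $k$. Integrating term by term and using Lemma 3(b),
$$\Big\langle\frac{\operatorname{Im}\chi}\tau\Big\rangle=-\frac1\varrho\sum_{k\text{ odd}}\chi_k\varrho^{-k}=\frac{\chi(-\varrho)-\chi(\varrho)}{2\varrho}\le\frac{(1+a+6\varepsilon)(1+\varepsilon)}2 .$$
The claim follows because $1+a+6\varepsilon\le2$.

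**Claim 2:** $\langle\Psi\rangle\le6\sqrt{a/\delta}$.

We have $\|p\|^2\le4a$, and (7) gives $\psi_\lambda\le2/\Lambda^2$. Hence $\Psi\le8a/\delta^2$. Moreover $\psi_\lambda=\Lambda\varphi_\lambda/(4\tau^2)$, so that
$$\psi_\lambda^3\le\frac{\Lambda^2\varphi_\lambda^2}{16\tau^4}\cdot\frac2{\Lambda^2}=\frac{\varphi_\lambda^2}{8\tau^4}.$$
Hölder's inequality and Lemma 3(b) now give $\Psi\le\frac12|\tau|^{-4/3}(4a)^{1/3}$. Since $\sin\vartheta\ge2\vartheta/\pi$ on $[0,\pi/2]$,
$$\langle\Psi\rangle\le\frac1\varrho\int_0^\infty\min\Big\{\frac{8a}{\delta^2},\ \frac{(a/2)^{1/3}}{t^{4/3}}\Big\}\,dt=\frac{4\sqrt2}\varrho\sqrt{\frac a\delta}\le6\sqrt{\frac a\delta}.$$

Adding the two claims and using $a/2\le\sqrt{a/\delta}$ proves the proposition. $\blacksquare$

For exact linear convergence we also consider a *memory variant*, which uses the SEGA estimator [14], [10]. It keeps the updates of Algorithm 1, starts from $h_{i,0}=0$, and sets
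$$g_{i,k}=\tfrac1bh_{i,k}+P_{\ell_{i,k}}(\nabla f_i(x_{i,k})-h_{i,k}),\qquad h_{i,k+1}=h_{i,k}+P_{\ell_{i,k}}(\nabla f_i(x_{i,k})-h_{i,k}).$$

**Theorem 1 (Long steps and rate statements).** Let the $f_i$ be quadratic, and suppose that
$$\eta\triangleq1-\gamma L_0\Big(\tfrac12+7\sqrt{\tfrac{\gamma L}{b\delta}}\Big)>0 .\tag{9}$$
In particular, $\gamma\le1/(5\hat L)$ implies $\eta\ge\frac14$.

(a) Algorithm 1 is stable. With $\varepsilon=\eta/20$ in (6) and $\sigma^2\triangleq\nu^2+2\max_i\|\nabla f_i(x^*)\|^2$,
$$\mathbb E\|\tilde{\mathbf x}_k\|^2\le R^2\varrho^{2k}+\frac{2\gamma\Theta mn}{\eta\mu}\big(\sigma^2+2L^2R^2\varrho^{2k}\big).$$

(b) The time averages $\hat{\mathbf x}_k=\frac1k\sum_{j<k}\mathbf x_j$ satisfy
$$\mathbb E\|\hat{\mathbf x}_k-\mathbf x^*\|^2=O(1/k),\qquad \mathbb E\|(I-\Pi)\hat{\mathbf x}_k\|^2=O(1/k^2).$$

(c) With $\gamma=\min\{1/(30\hat L),\ b\delta/\sqrt{L\mu}\}$, the memory variant reaches $\mathbb E\|\tilde{\mathbf x}_k\|^2\le\epsilon\,(\|\tilde{\mathbf x}_0\|^2+\|\mathbf g^*\|^2/L^2)$ within
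$$O\Big(\Big(\frac{b\hat L}\mu+\frac{\sqrt\kappa}\delta\Big)\log\frac{2mn\kappa}{\delta\epsilon}\Big)$$
iterations, for every $\epsilon\in(0,1)$.

*Proof.* We have $\gamma L_0\sqrt{a/\delta}\le(\gamma\hat L)^{3/2}$, which gives the statement about $1/(5\hat L)$. Since $a\le\gamma L_0$, condition (9) implies $7a^{3/2}<1$, so (6) applies. It also implies $\gamma L_0<2$. For $\varepsilon=\eta/20$ we therefore have $\gamma L_0\Theta\le1-\eta/2$.

(a) For $v\in\mathcal V$ we have $\|Bv\|^2=v^TAv\le\gamma L_0/b$. This is where the block constant enters. Proposition 2, applied to $Bv$, gives
$$b\sum\nolimits_{k\ge1}\varrho^{-2k}\|G_kAv\|^2\le\gamma L_0\Theta .\tag{10}$$
By (5), Lemma 1 and the symmetry of $G_k$,
$$\operatorname{Var}(v^TH\tilde{\mathbf x}_k)=\frac{b^2}{\gamma^2}\sum_{j<k}\mathbb E(\mathbf e_j^TG_{k-j}Av)^2\le b\sum_{j<k}s_j\|G_{k-j}Av\|^2 .\tag{11}$$
By Assumption 2 and Lemma 3(c),
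$$s_k\le\sigma^2+2L^2R^2\varrho^{2k}+\sup_{v\in\mathcal V}\operatorname{Var}(v^TH\tilde{\mathbf x}_k).$$
Induction on $k$, using (10) and (11), shows that $s_k\le\frac2\eta(\sigma^2+2L^2R^2\varrho^{2k})$.

Next, (5) and Lemma 1 give
$$\mathbb E\|\tilde{\mathbf x}_k\|^2\le R^2\varrho^{2k}+\frac{\gamma^2}b\sum_{j<k}s_j\|G_{k-j}\|_F^2 .\tag{12}$$
Applying Proposition 2 to the columns of $B^{-1}$ yields $\sum_k\varrho^{-2k}\|G_k\|_F^2\le\Theta mn/\alpha$. This proves (a).

(b) We use the summation argument of [19]. The sequence $s_k$ is bounded and $\mathcal M$ has spectral radius below one. Hence $\mathbf e_k$ and $(\tilde{\mathbf x}_k,\mathbf d_k)$ have bounded second moments. Summing (4) over time and applying $(I-\mathcal M)^{-1}$ gives
$$\hat{\mathbf x}_k-\mathbf x^*=-G(1)\,\tfrac1k\sum\nolimits_{j<k}\mathbf e_j+\mathbf r_k,\qquad\mathbb E\|\mathbf r_k\|^2=O(1/k^2).$$
The first term has second moment $O(1/k)$. By Lemma 3(a), it is annihilated by $I-\Pi$.

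(c) The conditional mean of $\mathbf g_k$ is unchanged, so (3)–(5) still hold. Take $\varepsilon=\frac1{20}$. Then $\gamma L_0\Theta\le\frac{0.7}{30}+7\cdot30^{-3/2}\le\frac1{12}$. Define
$$t_k=\sup_{v\in\mathcal V}\mathbb E(v^TH\tilde{\mathbf x}_k)^2,\qquad t'_k=\sup_{v\in\mathcal V}\mathbb E\big(v^T(\mathbf h_k-\mathbf g^*)\big)^2 .$$
The proof of Lemma 1, applied to $\nabla\mathbf f(\mathbf x_k)-\mathbf h_k$, shows that (11) and (12) hold with $s_j$ replaced by $2t_j+2t_j'$. The update of $\mathbf h_k$ gives $t'_{k+1}\le(1-\frac1b)t'_k+\frac1bt_k$.

Let $T=2L^2R^2+\|\mathbf g^*\|^2$. We show by induction that $t_k\le T\varrho^{2k}$ and $t'_k\le2T\varrho^{2k}$. Both bounds hold for $k=0$. The first propagates because (10) and (11) give $t_k\le(L^2R^2+\frac6{12}T)\varrho^{2k}$. The second propagates because $1-\varrho^2\le\alpha/20\le1/(2b)$.

Now (12) gives $\mathbb E\|\tilde{\mathbf x}_k\|^2\le(R^2+6\gamma\Theta mnT/\mu)\varrho^{2k}$. Our stepsize satisfies $\alpha\le\delta^2/a$, so
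$$(1-\varrho^2)^{-1}=20/\alpha=O(b\hat L/\mu+\sqrt\kappa/\delta).$$
Since $b\le n$ and $\|\mathbf d_0\|\le\|\mathbf g^*\|/L$, the prefactor is at most $\|\tilde{\mathbf x}_0\|^2+\|\mathbf g^*\|^2/L^2$ times a polynomial in $m,n,\kappa,1/\delta$. $\blacksquare$

**Remark 1.** For $m=1$, $\nu=0$ and $H=L_0I$, each iteration multiplies $\mathbb E\|\tilde x_k\|^2$ by $1+\gamma L_0(\gamma L_0-2)/b$. Hence $\gamma_{\rm quad}\le2/L_0$. Together with (9), this shows that $\gamma_{\rm quad}L_0\to2$ as $L/(bL_0\delta)\to0$.

**Remark 2.** Consider the method without tracking, $\mathbf x_{k+1}=W(\mathbf x_k-\gamma\mathbf g_k)$, with $\gamma<1/L_0$. Then $a<1$ and $\|W(I-A)\|<1$, so the mean is bounded. Its transfer function is $K_\lambda=\lambda/(z-\lambda)$. On the unit circle this satisfies $\operatorname{Re}K_\lambda\ge-\frac12$ and $|K_\lambda|^2\le-\operatorname{Im}K_\lambda/\tau$.

Thus $(1-\frac a2)\|w\|^2\le\operatorname{Re}w^{\mathsf H}v$, and the term $\Psi$ is absent. The computation in Claim 1 gives Proposition 2 with $\varrho=1$ and $\Theta=1/(2-a)<1$. The induction in Theorem 1(a) then proves stability, for every $\delta$.

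## IV. Divergent Instances

We say that the method *diverges* if $\limsup_k(\mathbb E\|\mathbf x_k\|^2)^{1/k}>1$ for some initial point. All instances below have exact gradients, and every $f_i$ is minimized at $0$. The only randomness is the choice of the blocks.

**Theorem 2 (Tightness).** There is an absolute constant $C$ with the following properties, for all $b\ge1$, $L_0\le L\le bL_0$ and $\delta\in(0,1]$.

(a) If $\gamma\ge C/\min\{L,\hat L\}$, then Algorithm 1 diverges on some quadratic instance with four agents and spectral gap $\delta$.

(b) If $b\ge2$ and $\gamma>192/L$, then Algorithm 1 diverges on some instance with two agents, $W=\Pi$ and $\mu=L_0/6$.

Proposition 1 and Theorems 1 and 2 together prove (2). For $b=1$ we have $L=L_0$, and part (a) already bounds $\gamma_{\rm gen}$.

**Setup.** Index four agents by $i=(i_1,i_2)\in\{\pm1\}^2$, and call two agents *partners* if they share $i_1$. Put $W_{ij}=(2-\delta)/4$ if $i_1=j_1$, and $W_{ij}=\delta/4$ otherwise. For $x\in\mathbb R^n$, write
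$$[x]=\tfrac12(x)_i,\qquad[x]'=\tfrac12(i_1x)_i .$$
These are eigenvectors of $W$ with eigenvalues $1$ and $1-\delta$. Vectors that are odd in $i_2$ have eigenvalue $0$. Partners that start at the same point stay at the same point.

*Proof of Theorem 2(a).* Scaling all $f_i$ by a factor below one preserves the bounds $L$ and $L_0$, and it is equivalent to scaling $\gamma$. It therefore suffices to find one divergent stepsize that is at most $C/\min\{L,\hat L\}$. Let
$$N\triangleq\Big\lfloor\min\Big\{\frac L{L_0},\Big(\frac L{bL_0\delta}\Big)^{1/3}\Big\}\Big\rfloor,\qquad\text{so that}\quad\min\{L,\hat L\}\le(N+2)L_0 .$$

First take $f_i=\frac{L_0}2\|x\|^2$. The agents' average satisfies $\bar x_{k+1}=\bar x_k-\frac{\gamma L_0}4\sum_iP_{\ell_{i,k}}x_{i,k}$. Using $\sum_i\|x_{i,k}\|^2\ge4\|\bar x_k\|^2$, we get
$$\mathbb E[\|\bar x_{k+1}\|^2\mid\mathscr F_k]\ge\Big(\big(1-\tfrac{\gamma L_0}b\big)^2+\tfrac{(b-1)\gamma^2L_0^2}{4b^2}\Big)\|\bar x_k\|^2\ge\Big(1+\tfrac{\gamma L_0(\gamma L_0-8)}{4b}\Big)\|\bar x_k\|^2 .$$
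Hence $\gamma=9/L_0$ diverges. This settles the case where $N$ is below any fixed absolute constant.

We may now assume that $N$ is large. Let $\gamma=C_0/(NL_0)$, where the absolute constant $C_0\ge10$ is chosen at the end and $N\ge2C_0$. Then $a\le\gamma L_0\le\frac12$, so Lemma 3 applies. Let $r$ be the largest multiple of $N$ not exceeding $L/L_0$, so that $L/(2L_0)\le r\le b$. Define
$$\beta=\frac{\gamma rL_0}{5b},\qquad\theta_0^2=\frac\delta{N\beta},\qquad\theta_j^2=\frac j{N^3}\quad(1\le j\le N).$$
By the definition of $N$,
$$N^2\delta\le\frac{L}{bL_0N}\le\beta\le1 .\tag{13}$$

Give each block $N+2$ coordinates, labelled $(\ell,0),\dots,(\ell,N+1)$. Split the first $r$ blocks into $N$ groups of equal size. Define the following unit vectors, each with equal positive entries on its support:

- $p$ is supported on the coordinates $(\ell,0)$ with $\ell\le r$;
- $p_j$ is supported on the coordinates $(\ell,0)$ with $\ell$ in group $j$;
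- $w_j$ is supported on the coordinates $(\ell,j)$ with $\ell\le r$;
- $q$ is supported on the coordinates $(\ell,N+1)$ with $\ell\le r$.

Let $v_j=p_j+N^{-1/2}(q-p)$. This is the image of $p_j$ under the reflection that exchanges $p$ and $q$. Hence $p,v_1,\dots,v_N,w_1,\dots,w_N$ are orthonormal, and $q=N^{-1/2}\sum_jv_j$. The instance is $f_i(x)=\frac b{2\gamma}x^TA_ix$, where
$$A_i=\alpha I+\beta(p+i_2\theta_0q)(p+i_2\theta_0q)^T+\beta\sum_{j=1}^N(w_j+i_1\theta_jv_j)(w_j+i_1\theta_jv_j)^T\tag{14}$$
and $\alpha\in(0,\beta/r]$ is sufficiently small.

**Claim 3:** The instance satisfies Assumption 1.

Write $A_i=\alpha I+\beta Q_iQ_i^T$, where the columns of $Q_i$ are the $N+1$ vectors in (14). We have $\theta_0\le N^{-3/2}$ and $\theta_j\le1/N$. Therefore $\|Q_i\|\le2$ and
$$\|P_\ell Q_i\|\le r^{-1/2}\big(1+\theta_0+(\sqrt N+\sqrt2)/N\big)\le2r^{-1/2}.$$
It follows that $\|A_i\|\le5\beta\le\gamma L/b$ and $\|P_\ell A_iP_\ell\|\le5\beta/r=\gamma L_0/b$.

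**Claim 4:** We have $G_k[q]=\sum_j(c_{j,k}[v_j]+c'_{j,k}[w_j]')$ with real coefficients. The numbers $J_k\triangleq\sum_jc_{j,k}^2-\frac1N(\sum_jc_{j,k})^2$ satisfy
$$\sum\nolimits_{k\ge1}J_k\ge c_0N^2/\delta,$$
where $c_0>0$ is an absolute constant that does not depend on $C_0$.

Take $\mathbf x=\sum_j(c_j[v_j]+c_j'[w_j]')$ and put $\bar c=N^{-1/2}\sum_jc_j$. Up to a vector that is odd in $i_2$,
$$A\mathbf x=\alpha\mathbf x+\tfrac\delta N\bar c\,[q]+\beta\sum\nolimits_j(c_j'+\theta_jc_j)([w_j]'+\theta_j[v_j]).$$
The matrix $K$ annihilates vectors that are odd in $i_2$. Hence the span of the $[v_j]$ and $[w_j]'$ is invariant under $KA$. It contains $K[q]$, so it contains $G(z)[q]$ and every $G_k[q]$.

Now let $\mathbf x=G(z)[q]$, with $z$ on the arc
$$z=e^{\mathrm i\omega\delta/N},\qquad\tfrac12\le\omega\le\tfrac34 .$$
Put $s=z-1+\alpha$ and $\tilde K=K_{1-\delta}/(1+\alpha K_{1-\delta})$. The equation $\mathbf x=K([q]-A\mathbf x)$ becomes
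$$sc_j+\beta\theta_j(c_j'+\theta_jc_j)=N^{-1/2}\,\Xi,\qquad c_j'=-\beta\tilde K(c_j'+\theta_jc_j),\qquad\Xi\triangleq1-\tfrac\delta N\bar c .\tag{15}$$

Define $\zeta=-N^3s(\beta^{-1}+\tilde K)$. For $\alpha=0$, the bound $\delta\le N^{-2}$ from (13) gives
$$\frac s\delta=\frac{\mathrm i\omega}N\big(1+O(N^{-3})\big),\qquad s\tilde K=\frac{(1-\delta)(s/\delta)^2}{(1+s/\delta)^2}=-\frac{\omega^2}{N^2}\Big(1-\frac{2\mathrm i\omega}N+O(N^{-2})\Big).$$
Therefore
$$\zeta=\omega^2N-\mathrm i\big(2\omega^3+\omega N^2\delta/\beta\big)+O(1/N).$$
All implied constants in this claim are absolute. For large $N$, (13) gives the following bounds on the whole arc:
$$\tfrac N5\le\operatorname{Re}\zeta\le\tfrac{3N}5,\qquad\tfrac15\le|\operatorname{Im}\zeta|\le2,\qquad|\zeta/s|\asymp N^2/\delta .\tag{16}$$
They hold with room to spare, so by continuity they remain valid for sufficiently small $\alpha>0$.

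Eliminating $c_j'$ from (15) gives $s(1-j/\zeta)c_j=N^{-1/2}\Xi$. With $Z=\sum_j(\zeta-j)^{-1}$, we obtain
$$c_j=\frac{\Xi\,\zeta}{\sqrt N\,s\,(\zeta-j)},\qquad\Xi\Big(1+\frac{\delta\zeta Z}{N^2s}\Big)=1 .$$

Let $j_0$ be an integer nearest to $\operatorname{Re}\zeta$. By (16), the term $j_0$ of $Z$ is $O(1)$, and the terms $j_0+l$ and $j_0-l$ add up to $O(l^{-2})$. Each term left unpaired is $O(1/N)$. Hence $Z=O(1)$, and $|\Xi|$ is bounded below by a positive absolute constant. Also $|\zeta-j_0|^{-2}\ge\frac15$. For large $N$ we conclude that
$$\sum_j|c_j|^2-|\bar c|^2=\frac{|\Xi\zeta/s|^2}N\Big(\sum_j\frac1{|\zeta-j|^2}-\frac{|Z|^2}N\Big)\gtrsim\frac{N^3}{\delta^2}.$$
The left side is nonnegative on the entire unit circle, and by Parseval's identity its mean is $\sum_kJ_k$. The arc has length $\delta/(4N)$, which proves Claim 4.

**Claim 5:** Let $\mathbf x_0=[q]$ and $o_k\triangleq\mathbb E([q]^T\mathbf x_k)^2$. Then
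$$o_k\ge\frac{C_0\delta}{20N^2}\sum\nolimits_{t<k}J_{k-t}\,o_t .$$

By (5) and the symmetry of $G_{k-t}$, we have $o_k\ge\sum_{t<k}\mathbb E(\mathbf e_t^TG_{k-t}[q])^2$. Fix $t$. Let $\pi_i\in\mathbb R^n$ be agent $i$'s part of $G_{k-t}[q]$, and write $x_i=x_{i,t}$ and $c_j=c_{j,k-t}$. The agents draw their blocks independently, so
$$\mathbb E[(\mathbf e_t^TG_{k-t}[q])^2\mid\mathscr F_t]=b^2\sum\nolimits_i\operatorname{Var}_\ell(\pi_i^TP_\ell A_ix_i),\tag{17}$$
where $\ell$ is uniform on $\{1,\dots,b\}$.

Partners share $x_i$ and $\pi_i$. The part of $\pi_i^TP_\ell A_ix_i$ that is odd in $i_2$ is therefore $i_2Y_{i,\ell}$, where
$$Y_{i,\ell}=\beta\theta_0\big((q^Tx_i)\,\pi_i^TP_\ell p+(p^Tx_i)\,\pi_i^TP_\ell q\big).$$
Since $\operatorname{Var}(X+Y)+\operatorname{Var}(X-Y)\ge2\operatorname{Var}Y$, the right side of (17) is at least $b^2\sum_i\operatorname{Var}_\ell Y_{i,\ell}$.

For $\ell\le r$, the number $\pi_i^TP_\ell q$ does not depend on $\ell$. For $\ell$ in group $j$, we have $\pi_i^TP_\ell p=\frac{\sqrt N}{2r}\big(c_j-\frac1N\sum_lc_l\big)$. Each group has $r/N$ blocks, so
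$$\operatorname{Var}_\ell Y_{i,\ell}\ge\frac1b\min_y\sum_{\ell\le r}(Y_{i,\ell}-y)^2=\frac{\beta^2\theta_0^2}{4br}(q^Tx_i)^2J_{k-t}.$$
Finally, $\sum_i(q^Tx_i)^2\ge([q]^T\mathbf x_t)^2$ and $b\beta^2\theta_0^2/(4r)=C_0\delta/(20N^2)$. This proves Claim 5.

We finish with the loop-gain argument for multiplicative noise [15], [16]. Choose $C_0=\max\{10,40/c_0\}$. By Claim 4, the nonnegative numbers $\Gamma_k=C_0\delta J_k/(20N^2)$ have sum at least $2$. Pick $y\in(0,1)$ with $\sum_k\Gamma_ky^k\ge1$. If $\limsup_ko_k^{1/k}\le1$, then $E=\sum_ko_ky^k$ is finite. Claim 5 and $o_0=1$ then give $E\ge1+E$, a contradiction. $\blacksquare$

*Proof of Theorem 2(b).* Use $b$ blocks of dimension one. Let $r=\lfloor L/L_0\rfloor$ and $M=rL_0/3\ge L/6$. Let $p$ have entries $r^{-1/2}$ on the first $r$ coordinates and zero elsewhere. Define
$$Q=pp^T+r^{-1/2}(I-pp^T),\qquad\mathcal C=\{y:\ p^Ty\ge\|y\|/\sqrt2\}.$$
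Let $y_\pm$ be the projection of $Qx$ onto the cone $\pm\mathcal C$. The two agents hold
$$f_\pm(x)=\tfrac M2\|y_\pm\|^2+\tfrac\mu2\|x\|^2,\qquad\nabla f_\pm(x)=MQy_\pm+\mu x .$$
Half the squared norm of the projection onto a closed convex cone is convex and $1$-smooth. Since $\|Q\|=1$ and $\|QP_\ell\|^2\le2/r$, Assumption 1 holds.

The cone $\mathcal C$ is self-dual, so Moreau's decomposition gives $Qx=y_++y_-$ with $y_+\perp y_-$. In particular, $x^TQy_\pm\ge0$. We also have $\|Qy_\pm\|^2\ge(p^Ty_\pm)^2\ge\frac12\|y_\pm\|^2$ and $2\mu\|x\|^2\le M\|Qx\|^2$. Hence
$$\sum\nolimits_\pm\|\nabla f_\pm(x)\|^2\ge\tfrac{M^2}2\|Qx\|^2,\qquad\sum\nolimits_\pm x^T\nabla f_\pm(x)\le2M\|Qx\|^2 .$$

From a common initial point, both agents follow $x_{k+1}=x_k-\frac\gamma2\sum_\pm P_{\ell_{\pm,k}}\nabla f_\pm(x_k)$. The conditional variance of this update is $\frac{\gamma^2(b-1)}{4b^2}\sum_\pm\|\nabla f_\pm(x_k)\|^2$. For $b\ge2$ we obtain
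$$\mathbb E[\|x_{k+1}\|^2\mid\mathscr F_k]\ge\|x_k\|^2+\frac{\gamma M}b\Big(\frac{\gamma M}{16}-2\Big)\|Qx_k\|^2 .$$
Since $\gamma M>32$ and $\|Qx\|^2\ge\|x\|^2/r$, the second moment grows geometrically. $\blacksquare$

**Insights.** Instance (14) has a mechanical reading. The tracker integrates disagreement over time, so it acts as a spring across the weak link between the two pairs of agents. Each pair of directions $(v_j,w_j)$ becomes a lightly damped oscillator. About $\sqrt{a/\delta}$ such oscillators can have distinguishable frequencies, and all of them feed the single direction $q$. Motion along $q$ creates opposite gradients at two partners, which independent blocks fail to cancel. The resulting noise excites all the oscillators again. The gain of this loop is of the order $\gamma L_0\sqrt{\gamma L/(b\delta)}$, and setting it equal to one produces the cube root.

## V. Concluding Remarks

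We determined, up to absolute constants, the largest stepsize for which DRBSGT is always stable in mean square. On quadratics, independent blocks admit the stepsizes of coordinate descent as long as $\delta\gtrsim L/(bL_0)$. Below that level the threshold decreases like $\delta^{1/3}$ until it reaches the order $1/L$. For general objectives it is always of the order $1/L$.

Our thresholds are worst cases over all networks with a given gap, and they concern second moments. Thresholds for a specific topology such as the ring, and thresholds for almost sure stability, remain open.
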